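# Superexponential branch-and-cut trees for the flow formulation of the Traveling Deliveryman Problem with inequalities on few commodities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Méndez-Díaz, Zabala and Lucena formulated the Traveling Deliveryman Problem with ordering variables and one flow commodity per customer. Apart from ordering and arc variables, each of their cutting planes involves at most three commodities. We determine how far their branch-and-cut method can be improved when all cuts and branching constraints on at most $s$ commodities are allowed, including general disjunctions and locally valid cuts. For an even number $n$ of customers and $s$ at most a small constant times $n$, the smallest tree that proves exact optimality has $(n/s)^{\Theta(n)}$ leaves in the worst case. The lower bound holds for symmetric metric instances of polynomial encoding size, on which the Picard–Queyranne relaxation is exact. Thus, trees of size $2^{O(n)}$, comparable to Dynamic Programming, require inequalities that couple a constant fraction of the commodities.

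*Keywords:* Traveling deliveryman problem; Integer programming; Branch-and-cut algorithms; Lower bounds

## 1. Introduction

In the Traveling Deliveryman Problem (TDP), a vehicle leaves a depot and serves $n$ customers, and the total time that they spend waiting is to be minimized. The problem arises in distribution and in scheduling with setup times. It is also called the Minimum Latency Problem.

Formally, let $V$ consist of a depot $v_0$ and $n$ customers, and let every arc $(i,j)$ have a cost $c_{ij}\ge 0$. A *TDP path* is a Hamiltonian path starting at $v_0$. Its $r$th arc is paid for $w_r=n-r+1$ times, and the least total cost is denoted OPT. Costs are *metric* if they obey the triangle inequality.

TDP is NP-hard [18], and the recursion of Held and Karp [11] solves it in $O(n^22^n)$ operations. Early enumeration algorithms are due to Lucena [14] and to Fischetti, Laporte and Martello [9]. Méndez-Díaz, Zabala and Lucena [15] introduced a formulation, MR, in which each customer receives its own unit of flow. They derived several families of facets, used them in a branch-and-cut algorithm named BC-R, and called for more polyhedral work on the problem. Later exact algorithms [1,19] build instead on the position-indexed formulation of Picard and Queyranne [16].

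This paper asks what further work on MR could achieve. Every inequality in [15] involves at most three commodities, besides ordering and arc variables. We allow *all* valid inequalities on $s$ commodities at no cost, and branching on any disjunction of such constraints. For even $n$, an exact proof of optimality may still need $(n/(Cs))^{n/40}$ leaves, where $C$ is an absolute constant. If branching is on single ordering variables, as in BC-R, the exponent improves to $n/4$, with polynomially bounded integer costs. Conversely, $(2n/s)^{O(n)}$ leaves always suffice.

The closest earlier results give exponential bounds. Cook and Hartmann [4] treated branch-and-cut with variable branching for the Traveling Salesman Problem (TSP). Dadush and Tiwari [5] gave the first exponential bound for general disjunctions, and Dey, Dubey and Molinaro [6] proved a $2^{\Omega(n)}$ bound for general branch-and-bound on the $n$-city TSP. Basu et al. [2] studied tradeoffs between sparsity and tree size. For lot-sizing, Dey and Shah [7] average optimal solutions that share a leaf and then alter the continuous variables to lower the cost. We follow that plan, but our altered point must satisfy every valid inequality on $s$ commodities. To our knowledge, no bound superexponential in the number of vertices has been published for general disjunctions on a TSP or TDP formulation.

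Section 2 defines the model and states the main theorem. Section 3 presents the instances. The lower bounds are proved in Section 4 and the upper bound in Section 5. Section 6 closes with some remarks.

## 2. The formulation and its branch-and-cut trees

A TDP path $P$ is encoded by a 0–1 vector $z(P)=(x,y,(f^k)_k)$, where $k$ ranges over the customers:

- $x_{ij}=1$ if customer $i$ precedes customer $j$;
- $y_{ij}=1$ if $P$ uses arc $(i,j)$;
- $f^k_{ij}=1$ if $(i,j)$ lies on the subpath from $v_0$ to $k$.

The objective is $c(z)=\sum_k c\cdot f^k$. The variables of MR are obtained through the identifications $f^j_{ij}=y_{ij}$, $f^k_{0j}=y_{0j}$ and $f^i_{ij}=0$.

For a set $K$ of customers, write $z_K=(x,y,(f^k)_{k\in K})$. A linear constraint has *width at most $s$* if it involves only $z_K$, for some $K$ with $|K|\le s$. It may have any number of nonzero coefficients, of any size.

All linear ordering inequalities, all Hamiltonian path inequalities and the lifted fence inequalities of [15] have width 0. The identifications above and the connectivity inequalities of Friggstad, Salavatipour and Svitkina [10] have width 1. All remaining constraints and cuts of [15] have width at most 3.

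An *$s$-tree* is a finite rooted tree with a polyhedron at each node, such that:

1. every polyhedron is described by constraints of width at most $s$;
2. the root polyhedron contains $z(P)$ for every TDP path $P$;
3. if the polyhedron of an inner node contains $z(P)$, then so does that of some child.

The tree *solves* an instance if $c(z)\ge \mathrm{OPT}$ for every point $z$ of every leaf polyhedron.

This model allows multiway branching, locally valid cuts and knowledge of OPT from the start. Since only $x$ is declared integer in MR, it includes branching on every split disjunction.

An $s$-tree is *elementary* if each branching fixes one variable $x_{ij}$ to 0 or to 1, and each node retains all paths that obey the fixings leading to it. The branching and cuts described in [15] produce elementary 3-trees.

**Theorem 1.** *There is an absolute constant $C$ such that the following hold for every even $n\ge2$.*

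*(a) There are symmetric metric costs, of encoding size polynomial in $n$, such that for all $1\le s\le n$, every $s$-tree solving the instance has at least $(n/(Cs))^{n/40}$ leaves.*

*(b) There are symmetric metric integer costs, at most $8n^{12}$, such that for all $1\le s\le n$, every elementary $s$-tree solving the instance has at least $(n/(Cs))^{n/4}$ leaves.*

*(c) For all costs and all $1\le s\le n$, some elementary $s$-tree with at most $(2n/s)^{Cn}$ leaves solves the instance.*

For $s\le n/(2C)$, the worst-case size is therefore $(n/s)^{\Theta(n)}$, for both kinds of tree.

For a set $\mathcal F$ of TDP paths, define
$$R_s(\mathcal F)=\bigl\{z:\ z_K\in\operatorname{conv}\{z(P)_K:P\in\mathcal F\}\ \text{ whenever } |K|\le s\bigr\}.$$
A constraint of width at most $s$ that holds on $\mathcal F$ also holds on $R_s(\mathcal F)$. Hence *a leaf that contains $\mathcal F$ contains $R_s(\mathcal F)$*. Moreover, every path lies in some leaf.

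## 3. A family of TDP instances

### 3.1. Costs and optimal paths

Let $n=2m$. The vertices are the *anchors* $u_0=v_0,u_1,\dots,u_m$ and the *free customers* $1,\dots,m$. Define
$$\rho_0=1,\qquad \rho_t=-\frac{w_{2t-1}}{w_{2t}}\rho_{t-1},\qquad \gamma_t=\rho_{t-1}+\rho_t=-\frac{\rho_{t-1}}{w_{2t}}\qquad(1\le t\le m).$$
The sequence $|\rho_t|$ increases from 1 and is at most $\prod_{r<n}w_r/w_{r+1}=n$. Also, $|\gamma_{t+1}|-|\gamma_t|\ge 1/w_{2t+2}-1/w_{2t}\ge 2/n^2$. Thus
$$|\gamma_t|\le n,\qquad |\gamma_t-\gamma_{t'}|\ge 2/n^2\quad(t\ne t').\tag{1}$$

Given positive integers $\lambda_1<\dots<\lambda_m$, let $M=n^3\lambda_m$ and $M'=2Mn^3$. The cost between an anchor $u_t$ and a free customer $i$, in either direction, is
$$3M'+Mt+\rho_t\lambda_i.\tag{2}$$
The cost between two anchors, or between two free customers, is $4M'$. All costs lie in $(2M',4M']$, so they are metric.

A path of the form $u_0,i_1,u_1,i_2,\dots,i_m,u_m$ is called *standard*, and $i_t$ is said to occupy *slot* $t$. We identify a standard path with the bijection $\sigma$ that sends each free customer to its slot.

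The Picard–Queyranne relaxation [16] uses walks of $n$ arcs that leave the depot and do not return to it, with weight $w_r$ on the $r$th arc. It minimizes expected cost over distributions on these walks that visit each customer once in expectation.

**Proposition 1.** *The optimal TDP paths are exactly the $m!$ standard paths. The Picard–Queyranne relaxation has value $\mathrm{OPT}$.*

**Proof.** Subtract $3M'$ from every arc cost. Also subtract $M\tau(2n+1-2\tau)$ from the cost of a walk for each visit to $u_\tau$. This amount lies in $[0,Mn^2]$. Call the result the *reduced cost*. The same constant has been subtracted from every feasible solution of the relaxation, and in particular from every TDP path.

The terms $\rho_t\lambda_i$ contribute at most $M$ in absolute value to any walk. A walk that does not alternate between anchors and free customers therefore has reduced cost at least $M'-M-Mn^3\ge0$.

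Consider an alternating walk with anchors $u_{\tau_1},\dots,u_{\tau_m}$ after the depot. With $w_{n+1}=0$, we have $w_{2t}+w_{2t+1}=2n-4t+1$. Its reduced cost is thus
$$2M\sum_{t=1}^m\bigl((\tau_t-t)^2-t^2\bigr)+\delta,\qquad |\delta|\le M,$$
where $\delta$ collects the terms $\rho_t\lambda_i$. If $\tau_t=t$ for all $t$, then $\delta=0$, because $w_{2t-1}\rho_{t-1}+w_{2t}\rho_t=0$. Any other anchor sequence costs at least $M$ more.

The walks of least reduced cost are therefore the alternating walks with $\tau_t=t$ for all $t$. Both claims follow. □

### 3.2. Fractional points below the optimum

Standard paths all have the same cost, but their lengths over a given interval of slots may differ. We exploit this with a fractional point in which some customers are more likely to follow an interval when it is short. In a true mixture of standard paths, other customers would bear the corresponding loss. Constraints on few commodities may fail to account for that loss.

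Choose disjoint intervals of slots $I_1<\dots<I_h$, called *blocks*, and disjoint sets $Q_1,\dots,Q_h$ of free customers with $|Q_b|=|I_b|$. Let $H$ be the set of remaining free customers.

An *inner assignment* $\beta$ maps each $Q_b$ bijectively to $I_b$. An *outer assignment* $\alpha$ maps $H$ bijectively to the remaining slots, which we call *outer slots*. Together they determine a standard path $P(\alpha,\beta)$. For $k\in H$, let $g_\alpha(k)\in\{0,\dots,h\}$ be the number of blocks before slot $\alpha(k)$.

For two inner assignments $\beta,\beta'$, put
$$\Lambda(g)=\sum_{b\le g}\ \sum_{i\in Q_b}\lambda_i\bigl(\gamma_{\beta(i)}-\gamma_{\beta'(i)}\bigr).\tag{3}$$

**Proposition 2.** *Let $\mathcal A$ be a nonempty set of outer assignments, and let $\mathcal F$ contain $P(\alpha,\beta)$ and $P(\alpha,\beta')$ for all $\alpha\in\mathcal A$. Let $\eta_k(g)$, for $k\in H$ and $0\le g\le h$, be real numbers. Suppose that for each $K\subseteq H$ with $|K|\le s$ there is $\nu:\mathcal A\to\mathbb R$ with*
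$$\sum_\alpha\nu(\alpha)=0,\qquad \max_\alpha|\nu(\alpha)|\le\frac1{2|\mathcal A|},\qquad \sum_{\alpha:\,g_\alpha(k)=g}\nu(\alpha)=\eta_k(g)\quad(k\in K,\ 0\le g\le h).$$
*Then $R_s(\mathcal F)$ contains a point of cost*
$$\mathrm{OPT}-\Bigl|\sum_{k\in H}\sum_g\eta_k(g)\Lambda(g)\Bigr|.$$

**Proof.** Each arc of a standard path is incident to exactly one slot. Let $D_g$ be the incidence vector of the arcs at the first $g$ blocks under $\beta$, minus the same vector under $\beta'$. By (2), $c\cdot D_g=\Lambda(g)$.

Consider $z(P(\alpha,\beta))-z(P(\alpha,\beta'))$. For $k\in H$, its $f^k$ component is $D_{g_\alpha(k)}$. All its other components are independent of $\alpha$:

- The $x$ component is nonzero only on pairs of vertices within the stretch of path occupied by one block. Their order is determined by the inner assignment.
- The $y$ component is $D_h$.
- For a customer $k\notin H$, the subpath to $k$ passes the same outer slots under $\beta$ and $\beta'$. The arcs at these slots cancel.

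Let $\bar z$ be the average of the $2|\mathcal A|$ paths, so that $c(\bar z)=\mathrm{OPT}$. Let $\Delta$ have $f^k$ component $\sum_g\eta_k(g)D_g$ for $k\in H$, and be zero elsewhere.

Take any set $K$ of at most $s$ customers, and the function $\nu$ given for $K\cap H$. Give weight $1/(2|\mathcal A|)+\nu(\alpha)$ to $P(\alpha,\beta)$ and weight $1/(2|\mathcal A|)-\nu(\alpha)$ to $P(\alpha,\beta')$. These weights define a convex combination. As $\sum_\alpha\nu(\alpha)=0$, its $z_K$ part equals $(\bar z+\Delta)_K$.

Hence $\bar z+\Delta\in R_s(\mathcal F)$. Reversing signs gives $\bar z-\Delta\in R_s(\mathcal F)$. One of these two points has the stated cost. □

## 4. Lower bounds on tree size

### 4.1. Branching on ordering variables

In this subsection, $\lambda_i=i$. A set $\mathcal F$ of standard paths is *loose* if there are $\sigma\in\mathcal F$ and a set $S$ of $s+3$ free customers such that every rearrangement of $S$ among its slots in $\sigma$ also lies in $\mathcal F$.

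**Proposition 3.** *If $\mathcal F$ is loose, then $R_s(\mathcal F)$ contains a point of cost at most $\mathrm{OPT}-n^{-3}$.*

**Proof.** Let $t_0<t_1<\dots<t_{s+2}$ be the slots of $S$. Use the single block $[t_1,t_2]$. Let $\beta$ agree with $\sigma$, and obtain $\beta'$ by exchanging the occupants of $t_1$ and $t_2$. By (1), $|\Lambda(1)|\ge2/n^2$.

Let $S'$ consist of the other $s+1$ members of $S$. For $k\in S'$, choose an outer assignment $\alpha_k$ that agrees with $\sigma$ outside $S'$ and places $k$ in slot $t_0$. Set $\mathcal A=\{\alpha_k:k\in S'\}$ and $\varepsilon=1/(2s(s+1))$. Put $\eta_k(0)=\varepsilon$ and $\eta_k(1)=-\varepsilon$ for $k\in S'$, and $\eta_k=0$ otherwise.

Given $K$ with $|K|\le s$, choose $j\in S'\setminus K$. The values $\nu(\alpha_j)=-s\varepsilon$ and $\nu(\alpha_k)=\varepsilon$ for $k\ne j$ meet the conditions of Proposition 2. The saving is $(s+1)\varepsilon|\Lambda(1)|\ge1/(sn^2)\ge n^{-3}$. □

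**Proposition 4.** *Let $12s\le m$, and let $\mathcal F$ consist of all standard paths that obey a given set of fixings of $x$ variables. If $\mathcal F$ is not loose, then*
$$|\mathcal F|\le(2e^2)^m(12sm)^{m/2}.$$

**Proof.** Assume $\mathcal F\ne\emptyset$. Every fixing that restricts standard paths reads $\sigma(i)<\sigma(j)$, $\sigma(i)\le t$ or $\sigma(i)>t$. Those of the first kind form an acyclic digraph.

For $\sigma\in\mathcal F$, let $[a_i,b_i]\subseteq[1,m]$ be the interval of integers that could replace $\sigma(i)$ without violating a fixing. Here the other values are kept, and injectivity is ignored. Put
$$l_i^-=\sigma(i)-a_i+1,\qquad l_i^+=b_i-\sigma(i)+1,\qquad l_i=\min\{l_i^-,l_i^+\}.$$
The number $a_i$ is determined by the fixings and the slots of the predecessors of $i$. So $\sigma$ can be recovered from the vector $l^-$ in topological order. Likewise, it can be recovered from $l^+$.

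For $1\le L\le m$, divide the slots into $\lceil m/L\rceil$ intervals of at most $L$ slots each. Suppose one of them holds $s+3$ customers with $l_i\ge L$. Each of their intervals $[a_i,b_i]$ then contains all of their slots. No fixing links two of them, since a fixing $\sigma(i)<\sigma(j)$ forces $b_i<\sigma(j)$. They can therefore be rearranged freely, contrary to the assumption.

Thus at most $(s+2)\lceil m/L\rceil\le6sm/L$ customers have $l_i\ge L$. The $j$th largest $l_i$ is then at most $6sm/j$, and
$$\sum_i\sqrt{l_i/(6s)}\le\sum_{j=1}^m\sqrt{m/j}\le2m.$$
The number of positive integer vectors of length $d$ with $\sum_i\sqrt{l_i/(6s)}\le 2m$ is at most
$$e^{2m}\Bigl(\sum_{l\ge1}e^{-\sqrt{l/(6s)}}\Bigr)^d\le e^{2m}(12s)^d,$$
by comparison with an integral.

Encode $\sigma$ by the set $X=\{i:l_i^-\le l_i^+\}$, followed by $l^-$ if $|X|\ge m/2$ and by $l^+$ otherwise. The recorded vector equals $l$ on $d\ge m/2$ known coordinates, and each other coordinate has at most $m$ values. Each of the $2^m$ sets $X$ thus admits at most $e^{2m}(12s)^dm^{m-d}\le e^{2m}(12sm)^{m/2}$ encodings. □

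**Proof of Theorem 1(b).** Use the costs $\hat c=\lceil2n^5c\rceil$. Since $M'=n^7$, they lie in $[4n^{12},8n^{12}]$ and are metric. Their optimum $\widehat{\mathrm{OPT}}$ is at least $2n^5\,\mathrm{OPT}$.

At any point of $R_s(\mathcal F)$, each $f^k$ is nonnegative with coordinate sum at most $n$. So the point $z$ of Proposition 3 satisfies
$$\hat c(z)\le2n^5c(z)+n^2\le\widehat{\mathrm{OPT}}-n^2.$$
Hence, at each leaf of a solving tree, the standard paths that obey the fixings form a set that is not loose. If $12s\le m$, Proposition 4 shows that the number of leaves is at least
$$\frac{m!}{(2e^2)^m(12sm)^{m/2}}\ge\Bigl(\frac{m}{48e^6s}\Bigr)^{m/2}.$$
If $12s>m$, the right-hand side is below 1 and the bound is trivial. □

### 4.2. General disjunctions

With general disjunctions, a leaf may contain an arbitrary set of standard paths. We need a replacement for Proposition 4 that uses only cardinality.

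The proof relies on a theorem of Horn [12], extended to matroids by Edmonds [8]: *a finite family of vectors can be partitioned into $s$ linearly independent subfamilies if every subfamily $E$ satisfies $|E|\le s\operatorname{rank}(E)$.* It also uses a moment estimate familiar from lacunary series (see Rudin [17]), which we derive in full.

**Proposition 5.** *Let $J$ and $G$ be sets of sizes $N\ge1$ and $q\ge1$, with $s,q\le n$. Let $\mathcal X\subseteq G^J$ satisfy $|\mathcal X|>(e^2sq)^{N/2}$. Then there are $k_0\in J$ and a nonzero $\eta\in\mathbb Z^G$, with entries at most $n^{3n^3}$ in absolute value, that have the following property. For every $K\subseteq J$ with $|K|\le s$, some $\nu:\mathcal X\to\mathbb R$ of total sum zero satisfies, for all $k\in K$ and $g\in G$,*
$$\sum_{\xi:\,\xi_k=g}\nu(\xi)=\begin{cases}\eta(g)&\text{if }k=k_0,\\0&\text{otherwise.}\end{cases}$$

**Proof.** A *relation on $K$* is a vector $\varphi\in\mathbb R^{J\times G}$, supported on $K\times G$, such that $\sum_k\varphi(k,\xi_k)$ is constant over $\xi\in\mathcal X$. For $|K|\le s$, the relations on $K$ are the solutions of a homogeneous system with coefficients $0,\pm1$ in at most $n^2$ unknowns. By Cramer's rule, they have an integer basis with entries bounded by $(n^2)!\le n^{2n^2}$.

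Let $\Phi$ be the matrix whose rows are these bases, over all $K$ with $|K|\le s$. Let $\Phi_k$ be its submatrix on the columns $\{k\}\times G$.

- *Case 1: some $\Phi_{k_0}$ has rank less than $q$.*

  By Cramer's rule again, $\Phi_{k_0}\eta=0$ for a nonzero integer vector $\eta$ with entries bounded by $n!\,n^{2n^3}\le n^{3n^3}$.

  Fix $K$. As $\nu$ ranges over the functions of sum zero, the vectors $\bigl(\sum_{\xi:\xi_k=g}\nu(\xi)\bigr)_{k\in K,\,g\in G}$ form a linear space. Its orthogonal complement in $\mathbb R^{K\times G}$ is exactly the space of relations on $K$. The required vector is orthogonal to all these relations, so it belongs to that linear space.

- *Case 2: every $\Phi_k$ has rank $q$.* We show that this contradicts the size of $\mathcal X$.

  Take a set $E\subseteq J\times G$ of columns, of rank $r$, and put $E_k=E\cap(\{k\}\times G)$. Choose $r$ rows that span the row space of the submatrix on $E$. The columns in $E_k$ are independent, so at least $|E_k|$ chosen rows are nonzero on $E_k$. Each row is nonzero on at most $s$ of the sets $E_k$. Hence $|E|\le sr$. By Horn's theorem, the columns split into linearly independent families $W_1,\dots,W_s$.

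  Let $\theta$ be uniform in the unit cube with one coordinate per row of $\Phi$. Put
  $$\chi(v)=\exp\bigl(2\pi\sqrt{-1}\,\langle v,\theta\rangle\bigr),\qquad Z_j=\sum_{v\in W_j}\chi(v),\qquad Z=\sum_{j=1}^s Z_j.$$
  The columns are integral, so $\mathbb E|Z_j|^{2N}$ counts pairs of $N$-tuples from $W_j$ with equal sums. By independence, the tuples in such a pair are rearrangements of each other. Thus $\mathbb E|Z_j|^{2N}\le N!\,|W_j|^N$. The Minkowski and Cauchy–Schwarz inequalities, with $\sum_j|W_j|=Nq$, give
  $$\|Z\|_N\le\sum_j\|Z_j\|_{2N}\le\sum_j\sqrt{N|W_j|}\le N\sqrt{sq}.$$

  For every $\xi\in\mathcal X$, the $N$ columns $(k,\xi_k)$ add up to the same vector $v^*$. Listing them in all orders yields $N!\,|\mathcal X|$ distinct $N$-tuples of column indices with sum $v^*$. The total number of such tuples is $\mathbb E[Z^N\chi(-v^*)]\le\|Z\|_N^N$. Therefore
  $$|\mathcal X|\le\frac{N^N(sq)^{N/2}}{N!}\le(e^2sq)^{N/2},$$
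  a contradiction. □

**Proof of Theorem 1(a).** Take $\lambda_i=B^i$ with $B=n^{4n^3}$. Each cost is a rational number with $O(n^4\log n)$ bits.

Let $\kappa=m/s$. We may assume $\kappa\ge(4e)^5$, since otherwise the claim is trivial for large $C$. Put
$$p=\lceil\kappa^{1/5}\rceil,\qquad q=\lfloor m/(4p)\rfloor,\qquad N=pq.$$
Then $q\ge m/(8p)\ge s\kappa^{4/5}/16$ and $m/4-p\le N\le m/4$. Suppose that an $s$-tree with $T$ leaves solves the instance, where
$$T<\tfrac12\bigl(\kappa^{1/5}/(4e)\bigr)^N.\tag{4}$$
It follows that
$$(4e/p)^N<\frac1{2T},\qquad 2T^2<\Bigl(\frac q{e^4s}\Bigr)^{N/2}.\tag{5}$$

Lay out $2q$ blocks of $p$ slots, each immediately followed by $p$ outer slots. Any leftover slots are outer as well. Choose the sets $Q_b$ arbitrarily, and assign each path $P(\alpha,\beta)$ to one leaf that contains it.

*Step 1: two inner assignments share a leaf for many outer assignments.* We use an averaging argument in the manner of Kővári, Sós and Turán [13]. Draw $\alpha,\beta,\beta'$ independently and uniformly. By the Cauchy–Schwarz inequality, $P(\alpha,\beta)$ and $P(\alpha,\beta')$ are assigned to the same leaf with probability at least $1/T$. The probability that $\beta$ and $\beta'$ agree on $q$ or more blocks is at most
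$$\binom{2q}{q}(p!)^{-q}\le(4e/p)^N<\frac1{2T}.$$

We can therefore fix $\beta,\beta'$ that differ on at least $q$ blocks and share a leaf for at least a fraction $1/(2T)$ of all $\alpha$. Some single leaf then contains both paths for at least a fraction $1/(2T^2)$ of all $\alpha$. Call these $\alpha$ *good*, and let $\mathcal F$ be the set of paths in that leaf.

*Step 2: application of Proposition 5.* Let $G$ index $q$ blocks on which $\beta$ and $\beta'$ differ. Call the $p$ outer slots after each of these blocks *active*. There are $N$ active slots.

Group the outer assignments according to the occupant of every inactive outer slot. Each group has $N!$ members, so some group contains a set $\mathcal A$ of at least $N!/(2T^2)$ good assignments. Let $J$ be the set of $N$ customers that this group places in active slots, and put
$$\mathcal X=\{(g_\alpha(k))_{k\in J}:\alpha\in\mathcal A\}\subseteq G^J.$$
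Each member of $\mathcal X$ arises from at most $(p!)^q\le p^N$ assignments. By (5),
$$|\mathcal X|\ge\frac{N!}{2T^2p^N}\ge\frac{(q/e)^N}{2T^2}>(e^2sq)^{N/2}.$$

Take $k_0$ and $\eta$ from Proposition 5, and extend $\eta$ by zero outside $G$. Transfer each function $\nu$ to $\mathcal A$ by choosing one assignment for each member of $\mathcal X$. For $k\in H\setminus J$, the value $g_\alpha(k)$ is constant on $\mathcal A$, so the corresponding sums of $\nu$ vanish.

After scaling the finitely many functions $\nu$ by a small $\varepsilon>0$, Proposition 2 applies with $\eta_{k_0}=\varepsilon\eta$ and all other $\eta_k=0$. The leaf thus contains a point of cost $\mathrm{OPT}-\varepsilon\bigl|\sum_g\eta(g)\Lambda(g)\bigr|$.

*Step 3: the saving is nonzero.* By (3),
$$\sum_g\eta(g)\Lambda(g)=\sum_i\delta_iB^i,\qquad \delta_i=\bigl(\gamma_{\beta(i)}-\gamma_{\beta'(i)}\bigr)\sum_{g\ge b}\eta(g)\quad\text{for }i\in Q_b,$$
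with $\delta_i=0$ for $i\in H$. Let $b$ be the largest index with $\eta(b)\ne0$. Then $b\in G$, so $\beta$ and $\beta'$ differ on $Q_b$, and some $\delta_i$ is nonzero.

By (1) and the integrality of $\eta$, each nonzero $\delta_i$ satisfies $2/n^2\le|\delta_i|\le2n^{3n^3+2}$. Let $j$ be the largest index with $\delta_j\ne0$. Its term has absolute value at least $2B^j/n^2$. The other terms total at most $4n^{3n^3+2}B^{j-1}$ in absolute value, which is smaller. The sum is therefore nonzero, and the leaf contains a point of cost below OPT. This contradicts the choice of the tree.

So (4) fails. With $\Gamma=\kappa/(4e)^5\in[1,m]$, we obtain
$$T\ge\tfrac12\Gamma^{N/5}\ge\frac{\Gamma^{n/40}}{2m^{p/5}}.$$
Since $p\le2m^{1/5}$, the denominator is $2^{O(n)}$ and can be absorbed into $C$. □

Exact ties are not essential to part (a). The proof uses finitely many strict inequalities $\min\{c(z):z\in R_s(\mathcal F)\}<\mathrm{OPT}$, and both sides are continuous in $c$. The bound therefore persists in a neighborhood of these costs, which includes instances with a unique optimal path.

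## 5. A matching upper bound

**Proposition 6.** *Let $V_1,\dots,V_h$ partition the customers into nonempty sets of size at most $s$. If every path of $\mathcal F$ visits these sets one after another, in this order, then $c(z)\ge\mathrm{OPT}$ for all costs $c$ and all $z\in R_s(\mathcal F)$.*

**Proof.** Let $n_b=|V_{b+1}|+\dots+|V_h|$ and
$$c_b(z)=\sum_{(i,j):\,j\in V_b}c_{ij}\Bigl(n_by_{ij}+\sum_{k\in V_b}f^k_{ij}\Bigr).$$
Consider any path that visits the sets in order, and let $j\in V_b$. Then $f^k_{ij}=y_{ij}$ when $k$ lies in a later set, and $f^k_{ij}=0$ when $k$ lies in an earlier one. These equations have width 1. Hence $c(z)=\sum_bc_b(z)$, both for such paths and on $R_s(\mathcal F)$. For such a path, $c_b$ depends only on its *$b$th segment*, the sequence of arcs whose heads lie in $V_b$.

Given $z\in R_s(\mathcal F)$, choose a distribution $\mu_b$ on $\mathcal F$ that represents $z_{V_b}$. Under both $\mu_b$ and $\mu_{b+1}$, a vertex $i\in V_b$ is the last one visited in $V_b$ with probability $\sum_{j\in V_{b+1}}y_{ij}$.

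Draw the first segment from $\mu_1$. Then, for each $b$ in turn, draw segment $b+1$ from $\mu_{b+1}$, conditioned on starting where segment $b$ ends. By induction, segment $b$ has the same distribution as under $\mu_b$. The result is a random TDP path of expected cost $\sum_bc_b(z)=c(z)$. Thus $c(z)\ge\mathrm{OPT}$. □

**Proof of Theorem 1(c).** Branching on $x_{ij}$ compares the positions of two customers. A set can be split into its earlier and later halves with a linear number of comparisons [3]. Split recursively until all sets have size at most $s$, omitting comparisons whose outcome is already implied. This gives a binary tree of depth $O(n\log(2n/s))$.

Let $\Pi$ be the set of all TDP paths. At each node, use $R_s(\Pi)$ together with the current fixings. This polyhedron is described by constraints of width at most $s$.

A convex combination of 0–1 vectors obeys a fixing only if all vectors of positive weight do. Each leaf polyhedron therefore lies in $R_s(\mathcal F)$, where $\mathcal F$ is the set of paths that obey its fixings. These paths all yield the same ordered partition, so Proposition 6 applies. □

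## 6. Conclusions and future work

As long as cuts and branching constraints involve $o(n)$ commodities each, no new facets or branching rules can reduce the worst-case tree size for MR to $2^{O(n)}$. Width proportional to $n$ is both necessary and sufficient for that purpose. By Proposition 1, the instances of Theorem 1(a) also give a superexponential separation, for $s=o(n)$, from the Picard–Queyranne formulation, whose root bound is already exact on them.

The lower bounds concern exact proofs of optimality in the worst case. They do not cover wide cuts, as Gomory cuts may be, or dominance rules that discard feasible paths. The upper bound counts leaves and ignores the work done at each node.

It remains open to determine the constant in the exponent, to obtain Theorem 1(a) with polynomially bounded costs, and to decide whether similar bounds hold for points in the plane.

## References

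[1] H. Abeledo, R. Fukasawa, A. Pessoa, E. Uchoa, The time dependent traveling salesman problem: polyhedra and algorithm, Mathematical Programming Computation 5 (2013) 27–55.

[2] A. Basu, M. Conforti, M. Di Summa, H. Jiang, Complexity of branch-and-bound and cutting planes in mixed-integer optimization – II, in: Proceedings of IPCO, 2021, pp. 383–398.

[3] M. Blum, R.W. Floyd, V. Pratt, R.L. Rivest, R.E. Tarjan, Time bounds for selection, Journal of Computer and System Sciences 7 (1973) 448–461.

[4] W. Cook, M. Hartmann, On the complexity of branch and cut methods for the traveling salesman problem, in: Polyhedral Combinatorics, DIMACS Series, vol. 1, 1990, pp. 75–82.

[5] D. Dadush, S. Tiwari, On the complexity of branching proofs, in: Proceedings of the 35th Computational Complexity Conference, 2020.

[6] S.S. Dey, Y. Dubey, M. Molinaro, Lower bounds on the size of general branch-and-bound trees, Mathematical Programming 198 (2023) 539–559.

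[7] S.S. Dey, P. Shah, Lower bound on size of branch-and-bound trees for solving lot-sizing problem, arXiv:2112.03965.

[8] J. Edmonds, Minimum partition of a matroid into independent subsets, Journal of Research of the National Bureau of Standards 69B (1965) 67–72.

[9] M. Fischetti, G. Laporte, S. Martello, The delivery man problem and cumulative matroids, Operations Research 41 (1993) 1055–1064.

[10] Z. Friggstad, M.R. Salavatipour, Z. Svitkina, Asymmetric traveling salesman path and directed latency problems, SIAM Journal on Computing 42 (2013) 1596–1619.

[11] M. Held, R.M. Karp, A dynamic programming approach to sequencing problems, Journal of SIAM 10 (1962) 196–210.

[12] A. Horn, A characterization of unions of linearly independent sets, Journal of the London Mathematical Society 30 (1955) 494–496.

[13] T. Kővári, V.T. Sós, P. Turán, On a problem of K. Zarankiewicz, Colloquium Mathematicum 3 (1954) 50–57.

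[14] A. Lucena, Time-dependent traveling salesman problem – The deliveryman case, Networks 20 (1990) 753–763.

[15] I. Méndez-Díaz, P. Zabala, A. Lucena, A new formulation for the Traveling Deliveryman Problem, Discrete Applied Mathematics 156 (2008) 3223–3237.

[16] J. Picard, M. Queyranne, The time-dependent traveling salesman problem and its application to the tardiness problem in one-machine scheduling, Operations Research 26 (1978) 86–110.

[17] W. Rudin, Trigonometric series with gaps, Journal of Mathematics and Mechanics 9 (1960) 203–227.

[18] S. Sahni, T. Gonzalez, P-complete approximation problems, Journal of the ACM 23 (1976) 555–565.

[19] F.J. Soulignac, Revisiting branch-cut-and-price for the minimum latency problem, arXiv:2612.39929.
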